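# The Decidability of Verifying Message Passing Neural Networks with Mean Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verifying Message Passing Neural Networks (MPNN) with sum aggregation and global readout is undecidable. For mean aggregation, the question has been open. We settle it for ReLU networks in exact arithmetic, over directed or undirected graphs of unbounded size and degree. Whether some node of some graph receives an output *strictly above* a threshold is decidable. This problem is NEXPTIME-complete, and $\exists\mathbb R$-complete for every fixed number $L\ge2$ of layers. Moreover, one can decide whether two networks compute the same function, and the supremum of the output is a computable algebraic number. In contrast, it is undecidable whether the output can *reach* a threshold, whether two networks define the same classifier, and whether all nodes of some graph are accepted. Three layers suffice for these negative results.

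## 1 Introduction

Message Passing Neural Networks (MPNN) update the state of each node from the states of its neighbours and from a *readout*, which aggregates over the whole graph. One trained network applies to graphs of every size. A guarantee about its behaviour therefore concerns infinitely many inputs, and it is not clear that an algorithm can check it.

For sum aggregation and ReLU activations, no algorithm can (Sälzer and Lange 2023; Benedikt, Lu, and Tan 2026). The known decidable cases with sum readout use quantisation or truncated activations, so that nodes have finitely many possible states. Much less is known for the mean, although it is a standard choice both for local aggregation and for pooling. In their survey, Kuusisto and Lutz (2026, Sec. 6.3) report that they know of no article on emptiness or any other static analysis problem for mean aggregation. They observe that emptiness is decidable for Heaviside activations without readout.

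Mean readouts pose a particular difficulty. They allow a ReLU network to multiply the frequencies of node colours exactly (Sälzer, Bergsträßer, and Lin 2026). Verification thus involves infinitely many states and non-linear constraints on the numbers of nodes in a finite graph. *We determine which of the basic verification problems remain decidable in this setting.* Table 1 gives an overview.

| Question about mean MPNN | Status | Reference |
|---|---|---|
| Does some node of some graph have output $>0$? | NEXPTIME-complete | Th. 3, 4 |
| The same, for fixed $L\ge2$ | $\exists\mathbb R$-complete | Th. 2 |
| Do two networks compute the same function? | decidable | Cor. 1 |
| What is the supremum of the output? | computable | Cor. 1 |
| Do all nodes of some graph have output $>0$? | undecidable for $L=2$ | Th. 5 |
| Does some node of some graph have output $\ge0$? | undecidable for $L=3$ | Th. 6 |
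| Do two networks define the same classifier? | undecidable for $L=3$ | Th. 6 |

*Table 1: Main results. All hold for directed and for undirected graphs.*

The positive results rest on a description of the closure of a network's range. A mean readout hardly notices a small set of nodes, even if every other node takes all its local information from that set. We use this to show that, in the limit, graphs can be replaced by small forests with real weights. The negative results use conditions that hold at *every* node. These let a network bound the variance of the lifetime of a random walk, and thereby certify that a number is close to an integer.

**Thresholds.** Both $>$ and $\ge$ are used to turn outputs into classifications (Schönherr and Lutz 2025). The decidable case covers the usual quantitative guarantees. For example, "the output never exceeds $c$" and "two networks never differ by more than $\varepsilon$" can only fail by a strict inequality. Decidability persists if we add local max aggregation and messages that depend on both endpoints. It is lost if we add a single max or sum *readout*.

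**Organization.** Section 2 defines the networks and the problems. Section 3 proves decidability and the complexity bounds. Section 4 proves the undecidability results, and Section 5 lists what remains open. Two calculations are deferred to Appendix A.

### 1.1 Related Work

Sälzer and Lange (2023) prove that output reachability is undecidable for graph classifiers with sum aggregation and real-valued labels. Benedikt, Lu, and Tan (2026) study satisfiability and universal satisfiability for sum aggregation over coloured graphs, and we adopt these two problems. With ReLU and readout, both are undecidable even if only outgoing edges are used. Without readout, satisfiability of such outgoing-only networks is NEXPTIME-complete. Decidability with readout is known for quantised networks (Chernobrovkin et al. 2025) and for truncated-ReLU networks in which no layer mixes local and global aggregation (Benedikt et al. 2026).

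Schönherr and Lutz (2025) characterise the logical expressiveness of local mean aggregation. They use the fact that a few extra neighbours barely affect a highly scaled graph. Our Lemma 3 also dilutes neighbours, but must control the readouts and the reverse direction of each edge at the same time. The product gadget in Lemma 1 is due to Sälzer, Bergsträßer, and Lin (2026), who study expressiveness. Sälzer et al. (2026) use a related construction to prove undecidability for transformers.

Small models obtained from Carathéodory-type arguments are familiar from probability logics (Fagin, Halpern, and Megiddo 1990). Theorem 4 uses Yarotsky's (2017) sawtooth expansion of the parabola, in a relaxed form as in Beach, Hildebrand, and Huchette (2022), together with Savitch-style halving. Hatami and Norine (2011) force integrality through the equality cases of an inequality between densities. Theorem 5 follows this general strategy with a different inequality.

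## 2 Preliminaries

A *graph* $G=(V,E,\lambda)$ has a finite non-empty node set $V$, edges $E\subseteq V^2$ and labels $\lambda\colon V\to\{0,1\}^k$. The coordinates of a label are *colours*. The *frequency* of a colour is the fraction of nodes that carry it.

We consider two settings. In the *directed* setting, all graphs are allowed. There are two opposite *directions* $d\in\{\mathrm{in},\mathrm{out}\}$, with neighbourhoods $N_d(v)$. In the *undirected* setting, $E$ is symmetric and loop-free. There is then one direction, written out, which is its own opposite. Every result below holds in each setting.

### Message Passing Neural Networks

A *feedforward network* (FNN) is a composition of rational affine maps and coordinatewise applications of $\mathrm{relu}(x)=\max(0,x)$. FNN compute minima, maxima, absolute values and Boolean circuits. They also multiply $x\in[0,1]$ by a bit $b$, since $xb=\mathrm{relu}(x+b-1)$.

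An *MPNN* $M$ with $L$ layers consists of FNN $\mathrm{msg}_\ell$ and $\mathrm{comb}_\ell$ for $0\le\ell<L$. It computes $x^0_v=\lambda(v)$ and

$$x_v^{\ell+1}=\mathrm{comb}_\ell\Big(x_v^\ell,\ \big(\operatorname{mean}S^\ell_{v,d},\ \max S^\ell_{v,d}\big)_d,\ r^\ell\Big),\qquad r^\ell=\frac1{|V|}\sum_{u\in V}x_u^\ell. \tag{1}$$

Here $S^\ell_{v,d}$ is the multiset of messages $\mathrm{msg}_\ell(x^\ell_v,x^\ell_u)$ for $u\in N_d(v)$. Maxima are coordinatewise, and aggregates of the empty multiset are $0$. The output is $M(G,v)=x_v^L$. By induction and continuity, all states lie in a bounded set that depends only on $M$.

A *mean MPNN* has $\mathrm{msg}_\ell(x,y)=y$ and ignores the maxima. All our lower bounds use mean MPNN that also ignore incoming edges.

### Verification Problems

Let $\bowtie$ be $>$ or $\ge$, and let $M$ have scalar output. The *satisfiability* problem $\mathrm{Sat}_{\bowtie}$ asks whether $M(G,v)\bowtie0$ for some $G$ and some $v$. The *universal satisfiability* problem $\mathrm{USat}_{\bowtie}$ asks whether some $G$ has $M(G,v)\bowtie0$ for all $v$.

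The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the existential theory of the reals. Equivalently, they have real witnesses that a real RAM checks in polynomial time (Erickson, van der Hoog, and Miltzow 2020).

### Frequencies and Parameters

**Lemma 1** (Sälzer, Bergsträßer, and Lin 2026). *Let $\theta_1,\dots,\theta_k$ be the colour frequencies. Two layers of a mean MPNN make all $\theta_i$ and all $\theta_i\theta_j$ available to the second combination function, without local aggregation.*

*Proof.* The first readout is $(\theta_i)_i$. Each node $v$ stores it, together with the products $\theta_i\lambda(v)_j$. The second readout averages these products to $\theta_i\theta_j$. ∎

We call a colour a *parameter* if the output depends on it only through its frequency. Replacing a graph by several disjoint copies of itself changes no state. By copying and recolouring, we can therefore give the parameters arbitrary rational frequencies in $[0,1]$, while preserving the neighbourhoods and frequencies of all other colours.

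## 3 Decidable Verification Problems

We first replace graphs by objects of bounded size that carry real weights. We then derive algorithms and matching lower bounds.

### Weighted Forests

Fix an MPNN $M$ with $L$ layers. A *weighted forest* is a finite rooted forest of height at most $L$, with labelled nodes and one distinguished root. It has two further components.

- Each non-root node $s$ has a direction $d$ and is called a *$d$-child* of its parent $t$. We regard $s$ as a $d$-neighbour of $t$, and $t$ as a neighbour of $s$ in the opposite direction.
- Each node $t$ has a real weight $w_t\ge0$. The weights of the roots sum to $1$. So do the weights of the $d$-children of any node that has $d$-children.

We also require:

$(\ast)$ A node of depth less than $L$ whose parent is a $d$-neighbour has a $d$-child.

States $x_t^\ell$ are defined for $\mathrm{depth}(t)+\ell\le L$ by (1), read as follows. The readout is the weighted average over the *roots only*. The mean in direction $d$ is the weighted average over the *$d$-children only*. The maximum ranges over all $d$-neighbours, whatever their weights, including the parent if it is one. The *output* of the forest is the state $x^L$ of the distinguished root.

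Let $D$ be the total dimension of all states and messages of $M$. A forest is *small* if it has at most $D+2$ roots and every node has at most $2D+1$ children per direction.

**Lemma 2.** *Every value $M(G,v)$ is the output of a small forest.*

*Proof.* By Carathéodory's theorem, an average of vectors in $\mathbb R^D$ is a convex combination of at most $D+1$ of them. Apply this to the vectors $(x_u^0,\dots,x_u^{L-1})$ for $u\in V$. Copies of the selected nodes, weighted by their coefficients, become roots. Add a copy of $v$ of weight $0$ as the distinguished root.

Now let $t$ be a copy of $u$ at depth less than $L$, and let $N_d(u)\ne\emptyset$. Apply Carathéodory's theorem to the vectors $(\mathrm{msg}_\ell(x_u^\ell,x_{u'}^\ell))_{\ell<L}$ for $u'\in N_d(u)$. Copies of the selected neighbours, again weighted by their coefficients, become $d$-children of $t$. For each coordinate of these vectors, add a $d$-child of weight $0$ that copies a neighbour attaining the maximum.

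If the parent of $t$ is a $d$-neighbour, then it copies a member of $N_d(u)$. Hence $(\ast)$ holds, and including the parent changes no maximum. By induction on $\ell$, the readouts of the forest are those of $G$, and every defined state equals that of the copied node. ∎

The converse is less obvious, because forests ignore constraints that graphs obey.

**Example 1.** In an undirected graph, if a red node has a blue neighbour, then that neighbour sees a positive fraction of red nodes. In a forest, this fraction can be $0$, because means ignore the parent. A forest can also report that all nodes are red while all their neighbours are blue and not red.

Both discrepancies can be made arbitrarily small at once. We make the roots very numerous and let degrees grow with depth.

**Lemma 3.** *The output of every weighted forest is a limit of values $M(G_q,v_q)$.*

*Proof.* For an integer $q\ge1$, put

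$$K=q^{2L}(q+1),\qquad n_t=\lfloor qw_t\rfloor+1,\qquad a_t=q^{2\,\mathrm{depth}(t)}\,n_t\le K .$$

Replace each root $t$ by the set $V_t=\mathbb Z_K\times\{1,\dots,n_t\}$ and each other node by $V_t=\mathbb Z_K\times\{1\}$. These sets are taken to be disjoint, and their members inherit the label of $t$. If $s$ is a $d$-child of $t$, make $(i',1)\in V_s$ a $d$-neighbour of $(i,j)\in V_t$ whenever $(i'-i)\bmod K<a_s$. Call the resulting graph $G_q$.

Each member of $V_t$ has exactly $a_s$ neighbours in $V_s$. Each member of $V_s$ has the same positive number of neighbours in $V_t$, at most $(q+1)a_s$. Consequently, all members of a set $V_t$ share their state in every layer. We record two limits as $q\to\infty$.

*Global shares.* We have $|V(G_q)|=K(q+O(1))$. So the share of $V_t$ among all nodes tends to $w_t$ if $t$ is a root, and to $0$ otherwise.

*Local shares.* Let $t$ have depth $j<L$ and at least one $d$-child. A member of $V_t$ has $q^{2j+2}(q+O(1))$ neighbours in the sets of the $d$-children of $t$. It has at most $q^{2j}(q+1)^2$ neighbours in the set of the parent. So among its $d$-neighbours, the share of each child set $V_s$ tends to $w_s$, and that of the parent set tends to $0$. If $t$ has no $d$-child, then by $(\ast)$ the members of $V_t$ have no $d$-neighbours.

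We show by induction on $\ell$ that the layer-$\ell$ state on $V_t$ tends to $x_t^\ell$ whenever $\mathrm{depth}(t)+\ell\le L$. This is clear for $\ell=0$. In the inductive step, the readout and the means converge to their forest values by the two limits above. Here sets of vanishing share do not matter, because states are bounded independently of $q$. The maxima range over the sets corresponding exactly to the forest neighbours of $t$, so they converge as well. Continuity of $\mathrm{msg}_\ell$ and $\mathrm{comb}_\ell$ completes the step.

Finally, choose $v_q$ in the set of the distinguished root. ∎

### Decidability

**Theorem 1.** *For every MPNN $M$, the closure of the set of all values $M(G,v)$ is the set of outputs of small forests. This set is semialgebraic, and a defining formula with rational coefficients can be computed from $M$.*

*Proof.* Apart from their weights, there are finitely many small forests, and we can list them. For each, the weights range over a product of simplices. The output is a continuous function of the weights, built from rational constants, sums, products and maxima. So the outputs form a compact set with a computable definition over the ordered field $\mathbb R$. It contains all values $M(G,v)$ by Lemma 2 and lies in their closure by Lemma 3. ∎

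**Corollary 1.** *For MPNN, the following problems are decidable:*

1. *$\mathrm{Sat}_>$;*
2. *whether all outputs lie in a given closed semialgebraic set defined over $\mathbb Q$;*
3. *whether two networks compute the same function.*

*Moreover, the supremum of a scalar output is a computable algebraic number.*

*Proof.* A set lies in a closed set if and only if its closure does. Items 1 and 2 and the last claim therefore follow from Theorem 1 and Tarski's quantifier elimination. For item 3, run the networks $M$ and $M'$ side by side and apply item 1 to $\|M-M'\|_1$. ∎

Lemmas 2 and 3 use only the continuity of the message and combination functions. Corollary 1 therefore extends to continuous semialgebraic functions over $\mathbb Q$, such as layer normalisation with a positive stabilising constant.

If Schanuel's conjecture holds, the theory of the real exponential field is decidable (Macintyre and Wilkie 1996). Under this assumption, items 1–3 also hold for sigmoid and tanh activations. They then hold for local softmax attention too, since it is a quotient of two message means whose denominator is bounded away from $0$ on non-empty neighbourhoods.

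### Fixed Depth

**Theorem 2.** *For every fixed $L\ge2$, the problem $\mathrm{Sat}_>$ is $\exists\mathbb R$-complete, both for MPNN and for mean MPNN with $L$ layers.*

*Proof.* By Theorem 1, the positive instances are those having a small forest with positive output. Such a forest has $(D+1)^{O(L)}$ nodes, and a real RAM evaluates it in polynomial time.

For hardness, we use the realisability of simple order types, which is $\exists\mathbb R$-complete (Mnëv 1988; see Matoušek 2014). Given signs $\sigma_{ijl}\in\{-1,1\}$, it asks for points $z_1,\dots,z_n\in\mathbb R^2$ with

$$\sigma_{ijl}\det(z_j-z_i,\ z_l-z_i)>0\qquad\text{for all }i<j<l.$$

A solution can be translated and scaled into the open unit square, and then perturbed to be rational. Represent the $2n$ coordinates by parameters. By Lemma 1, two layers compute the minimum of the quadratic left-hand sides. Further layers copy this value. ∎

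### Unbounded Depth

In general, a small forest has exponentially many real weights. For mean MPNN, a change of variables confines all non-linearity to the polynomially many readout values.

**Theorem 3.** *For mean MPNN, $\mathrm{Sat}_>$ is in NEXPTIME.*

*Proof.* We look for a small forest with positive output. By continuity, we may assume that all its weights are positive. Guess its shape, directions and labels. For every ReLU evaluated at every node, guess whether its argument is at least $0$ or at most $0$. This takes exponential time.

Let $r=(r^0,\dots,r^{L-1})$ be a vector of at most $D$ real variables for the readouts. Let the *mass* $\omega_t$ be the product of the weights on the path from a root to $t$, both ends included. As further unknowns, take the masses and the products $\omega_t y$, for every state coordinate or neuron value $y$ computed at $t$. If $t$ has $d$-children, then

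$$\omega_t=\sum_s\omega_s,\qquad \omega_t\sum_s w_sx_s^\ell=\sum_s\omega_sx_s^\ell ,$$

where $s$ ranges over these children. Impose the first equation, and use the second to express the local means.

Multiply each equation and each guessed inequality at $t$ by $\omega_t$. It becomes homogeneous and linear in the further unknowns, with coefficients affine in $r$. The same holds for the readout equations, written as

$$\sum_{t\text{ root}}\omega_tx_t^\ell=r^\ell\sum_{t\text{ root}}\omega_t .$$

We need all masses and the scaled output to be positive. We drop the normalisation of the root masses, and by homogeneity require these quantities to be at least $1$. Conversely, any solution gives a forest with positive output: normalise the root masses and divide the mass of each child by that of its parent.

In standard form, the question is now whether there are $r$ and $\xi\ge0$ with $A(r)\xi=c$. The matrix $A(r)$ is affine in $r$, and the whole system has encoding length $N=2^{\mathrm{poly}(|M|)}$. If the system is feasible for some $r$, it has a solution supported on linearly independent columns. Guess these columns, let $B(r)$ be the matrix they form, and put

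$$\Delta(r)=\det(B^{\mathsf T}B),\qquad u(r)=\operatorname{adj}(B^{\mathsf T}B)\,B^{\mathsf T}c .$$

By Cramer's rule, it remains to decide whether some $r$ satisfies

$$\Delta(r)>0,\qquad u(r)\ge0,\qquad B(r)u(r)=\Delta(r)\,c .$$

These are $O(N)$ conditions of degree $O(N)$ in at most $D$ variables. Their coefficients have $N^{O(1)}$ bits and can be computed by interpolation in time $N^{O(D)}$. The solvability of $s$ polynomial conditions of degree $e$ in $D$ real variables, with $\tau$-bit coefficients, is decidable in time $\tau^{O(1)}(se)^{O(D)}$ (Renegar 1992). The total time is $N^{O(D)}=2^{\mathrm{poly}(|M|)}$. ∎

For the lower bound, we store an exponentially long colouring in a single frequency $\theta$. Knowing $\theta^2$ as well allows the network to read this colouring using only convex conditions, which survive averaging.

**Theorem 4.** *For mean MPNN, $\mathrm{Sat}_>$ is NEXPTIME-hard.*

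*Proof.* We reduce from succinct 3-colourability, which is NEXPTIME-complete (Papadimitriou and Yannakakis 1986). The input is a circuit for the adjacency relation of a graph $H$ on $\{0,\dots,2^n-1\}$, with $n\ge1$.

*Trajectories.* Put $N=3\cdot2^n$ and $\phi(g)=\min(2g,2-2g)$. Let $I_1=[0,\frac18]$, $I_2=[\frac28,\frac38]$ and $I_3=[\frac48,\frac58]$. The third iterate $\phi^3$ maps each $I_c$ onto $[0,1]$.

A *trajectory* is a sequence of points $(g_m,y_m)\in[0,1]^2$ for $0\le m\le N$. A step from $(g,y)$ to $(g',y')$ costs

$$\mathrm{relu}(g'-\phi(g))+\mathrm{relu}(4y-g'-y'). \tag{2}$$

A *claim* $\chi=(i,j,c,c')$ consists of two nodes of $H$ and two values in $\{1,2,3\}$. *Block* $b$ consists of the points with indices $3b,\dots,3b+3$. Its cost under $\chi$ is the cost of its three steps, plus $\mathrm{dist}(g_{3b},I_c)$ if $b=i$, plus $\mathrm{dist}(g_{3b},I_{c'})$ if $b=j$. This cost is convex in the four points and at most $17$.

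For an interval $J$ of blocks, let $F_{\chi,J}(z,z')$ be the least total cost of these blocks, given the first point $z$ and the last point $z'$. This function is convex, at most $17\cdot2^n$, and $4$-Lipschitz in the $\ell_1$-norm. If $J$ has halves $J_0$ and $J_1$, then

$$F_{\chi,J}(z,z')\le F_{\chi,J_0}(z,z'')+F_{\chi,J_1}(z'',z')\quad\text{for all }z''. \tag{3}$$

*Checking one claim.* The label of a node $v$ encodes a claim $\chi(v)$ and a block number $b(v)$. Eight further *register colours* give $v$ four points $z_0(v),\dots,z_3(v)\in[0,1]^2$. Their coordinates are the fractions of out-neighbours of $v$ that carry these colours. Let $J_h(v)$ be the set of blocks that agree with $b(v)$ outside the $h$ lowest bits. We compute penalties $e_0,\dots,e_n\ge0$ such that, in every graph,

$$F_{\chi(v),J_h(v)}\big(z_0(v),z_3(v)\big)\le e_h(v). \tag{4}$$

Let $e_0(v)$ be the cost of block $b(v)$ under $\chi(v)$ at the four points of $v$.

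To define $e_{h+1}(v)$, write $\mathbb E$ for the mean over the out-neighbours $u$ of $v$. Number bits from $0$, starting at the lowest. For $\sigma\in\{0,1\}$, let $s_\sigma(u)$ indicate that bit $h$ of $b(u)$ equals $\sigma$. Let $\iota(u)$ list the bits of $\chi(u)$ and the bits of $b(u)$ above position $h$. Put $Z_0=(z_0(v),z_1(v))$ and $Z_1=(z_1(v),z_3(v))$, and define

$$\eta=\|\mathbb E\iota-\iota(v)\|_1+\sum_\sigma\big|\mathbb Es_\sigma-\tfrac12\big|+\sum_\sigma\big\|2\,\mathbb E[s_\sigma\cdot(z_0,z_3)]-Z_\sigma\big\|_1,$$

$$e_{h+1}(v)=4\,\mathbb Ee_h+2^{n+8}\eta. \tag{5}$$

This takes one layer.

If $\eta\ge\frac14$, then (4) for $h+1$ follows from the upper bound on $F$. Otherwise, let $U_\sigma$ be the set of out-neighbours with $s_\sigma(u)=1$ and $\iota(u)=\iota(v)$. Its share is within $\eta$ of $\frac12$, and so exceeds $\frac14$. The average of $(z_0,z_3)$ over $U_\sigma$ is within $17\eta$ of $Z_\sigma$: renormalising contributes at most $8\eta$, discarding the neighbours with $\iota(u)\ne\iota(v)$ at most $8\eta$, and the last sum at most $\eta$.

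By Jensen's inequality, (4) and the Lipschitz bound, the value of $F$ at $Z_\sigma$ on half $\sigma$ of $J_{h+1}(v)$ is at most $68\eta$ plus the average of $e_h$ over $U_\sigma$. Adding the two halves by (3) gives at most $4\,\mathbb Ee_h+136\eta$. This proves (4).

*Checking all claims.* Let $\theta$ be a parameter and $z^*=(\theta,\theta-\theta^2)$, which is available by Lemma 1. Let $\mathrm{bad}(\chi)\in\{0,1\}$ indicate that $i,j$ are adjacent in $H$ and $c=c'$. With $J$ the set of all blocks, put

$$\Phi(i,j)=\min_{c,c'}\big(F_{\chi,J}(z^*,(0,0))+\mathrm{bad}(\chi)\big)\le18\cdot2^n .$$

By (4), the penalty

$$f_0(v)=e_n(v)+4\|z_0(v)-z^*\|_1+4\|z_3(v)\|_1+\mathrm{bad}(\chi(v))$$

is at least the value of $\Phi$ at the pair $(i,j)$ in the label of $v$.

Define $f_1,\dots,f_{2n}$ by the recursion (5) with three changes. The indicator $s_\sigma$ refers to bit $h$ of the $2n$-bit string $(i,j)$, the list $\iota$ contains only the higher bits of that string, and the last sum in $\eta$ is omitted. If $\eta\ge\frac14$, then $f_{h+1}(v)$ exceeds every value of $\Phi$. Otherwise, each $U_\sigma$ contains a node with $f_h\le4\,\mathbb Ef_h$. By induction, $f_h(v)$ bounds $\Phi$ on all pairs that agree with that of $v$ outside the $h$ lowest bits. In particular, $f_{2n}(v)\ge\max\Phi$.

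With further parameters $\varepsilon_0,\dots,\varepsilon_{n+5}$, the network outputs

$$\min\big(\tfrac12-\varepsilon_0,\ \varepsilon_0^2-\varepsilon_1,\ \dots,\ \varepsilon_{n+4}^2-\varepsilon_{n+5},\ \varepsilon_{n+5}-f_{2n}(v)\big).$$

It has $3n+1$ layers and is computable in polynomial time.

*Correctness.* Suppose that some output is positive. Then $\max\Phi<\varepsilon:=2^{-4N-10}$, because $\varepsilon_{n+5}<2^{-2^{n+5}}$. So every pair $(i,j)$ has a claim that is not bad, and a trajectory from $z^*$ to $(0,0)$ of cost below $\varepsilon$. By Lemma 4 in the appendix, this trajectory satisfies $|g_m-\phi^m(\theta)|\le\frac1{32}$. Hence $\phi^{3i}(\theta)$ is at distance less than $\frac1{16}$ from $I_c$, and likewise $\phi^{3j}(\theta)$ from $I_{c'}$. The intervals are at least $\frac18$ apart. Assigning to each $i$ the interval nearest to $\phi^{3i}(\theta)$ therefore colours $H$ properly.

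Conversely, let $i\mapsto c_i$ be a proper colouring. Working backwards from $g_N=0$, choose $g_m$ with $g_{m+1}=\phi(g_m)$ and $g_{3i}\in I_{c_i}$. Put $y_m=g_m-g_m^2$ and $\theta=g_0$. Every step has cost $0$.

We build an undirected weighted forest. The distinguished root has weight $0$ and carries a complete binary tree of height $3n$ with weights $\frac12$. The top $2n$ levels enumerate the pairs $(i,j)$, highest bit first. Below each pair, all nodes claim $(i,j,c_i,c_j)$, and the remaining levels enumerate the blocks. There, an inner node is assigned the first, middle and last point of its part of the trajectory as $z_0,z_1,z_3$. A leaf is assigned the four points of its block.

To realise these values, give each leaf one child. Then split the children of every node into suitably weighted copies that differ only in their own register colours. Isolated additional roots realise $\theta$ and positive values $\varepsilon_l$ with $\varepsilon_0<\frac12$ and $\varepsilon_{l+1}<\varepsilon_l^2$. The distinguished root has $f_{2n}=0$, so the output is positive. Lemma 3 gives an undirected graph with positive output, which is a witness in both settings. ∎

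Since $\mathrm{relu}(M)$ is the zero function exactly when $M$ is a negative instance of $\mathrm{Sat}_>$, equality of the functions computed by two mean MPNN is coNEXPTIME-complete.

## 4 Undecidable Verification Problems

Lemma 3 places nodes with uncontrolled states in a vanishing fraction of the graph. This is no longer possible when every node has to pass a test.

### Conditions on All Nodes

**Theorem 5.** *$\mathrm{USat}_>$ is undecidable for mean MPNN with two layers.*

*Proof.* It is undecidable whether a non-constant polynomial $p\in\mathbb Z[X_1,\dots,X_m]$ has a root in the positive integers (Matiyasevich 1970). Let $e$ be the degree of $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, and put $\Lambda(\tau)=e\|p\|(1+\sum_i\tau_i)^e$. For $\tau\ge0$, the mean value theorem gives

$$|p(n)-p(\tau)|\le\Lambda(\tau)\,\|n-\tau\|_\infty\qquad\text{whenever }\|n-\tau\|_\infty\le1. \tag{6}$$

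*The network.* The label of a node declares it either *passive*, or *active* with a *phase* in $\mathbb Z_3$. There are further colours $A,B,S_1,\dots,S_m$, and parameters with frequencies $\delta,\delta',\gamma$ and $\rho_i,\alpha_i,\beta_i$ for $i\le m$.

Let $a(v)$ and $b(v)$ be the fractions of out-neighbours of $v$ coloured $A$ and $B$. Define a matrix $P$ on the active nodes. Its entry $P(v,u)$ is $2/|N_{\mathrm{out}}(v)|$ if $u\in N_{\mathrm{out}}(v)$ and the phase of $u$ is that of $v$ plus one. All other entries are $0$. The *local conditions* at $v$ are:

- **(L1)** If $v$ is active, then $(P\mathbf 1)(v)<1$, $\ \delta<(a-Pa)(v)<\delta'$ and $a(v)<(b-Pb)(v)$.
- **(L2)** If $v$ has colour $S_i$, then $v$ is active, $a(v)>\alpha_i$ and $b(v)<\beta_i$.

The *global conditions* are:

- **(G1)** The numbers $\delta,\delta',\gamma$ and the frequencies of all $S_i$ are positive.
- **(G2)** We have $|p(\tau)|<\frac12$ and $4\Lambda(\tau)^2W_i<1$ for all $i$, where
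$$\tau_i=\frac{\rho_i}\gamma,\qquad W_i=\frac{2\beta_i}\delta-(2\tau_i+1)\frac{\alpha_i}{\delta'}+\tau_i^2 .$$

After clearing denominators, the global conditions are strict polynomial inequalities in frequencies. Lemma 5 in the appendix replaces them by strict quadratic inequalities with additional parameters, and Lemma 1 evaluates these in two layers.

For the local conditions, the first layer computes $a(v)$ and $b(v)$. It also multiplies $1$, $a(v)$ and $b(v)$ by the indicator of each phase. The local means of the second layer then provide $P\mathbf 1$, $Pa$ and $Pb$ for each possible phase of $v$. A condition "if the bit $s$ is set, then $y>0$" is equivalent to $\max(y,1-2s)>0$. Taking the minimum over all conditions gives a two-layer network $M$ whose output at $v$ is positive exactly when the quadratic inequalities and the local conditions at $v$ hold.

*From a graph to a root.* Suppose that all nodes have positive output. Then (G1) and (G2) hold, and $P$ is a finite non-negative matrix with row sums below $1$. So $R=(I-P)^{-1}=\sum_{t\ge0}P^t$ is non-negative.

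Start a random walk at an active node $v$. It moves according to $P$ and stops with the remaining probability. Let $T\ge1$ be its number of moves plus one, so that $\Pr[T>t]=(P^t\mathbf 1)(v)$. Then

$$\mathbb E\,T=(R\mathbf 1)(v),\qquad \mathbb E\,\frac{T(T+1)}2=\sum_{t\ge0}(t+1)\Pr[T>t]=(R^2\mathbf 1)(v).$$

Applying $R$ to (L1) gives $\delta R\mathbf 1\le a\le\delta'R\mathbf 1$ and $b\ge Ra\ge\delta R^2\mathbf 1$.

By (G1), we may choose $v$ with colour $S_i$. Then (L2) yields

$$\mathbb E(T-\tau_i)^2=\mathbb E\,T(T+1)-(2\tau_i+1)\,\mathbb E\,T+\tau_i^2\le W_i<\frac1{4\Lambda(\tau)^2}.$$

So $T$ takes some positive integer value $n_i$ with $|n_i-\tau_i|<1/(2\Lambda(\tau))$. By (6) and (G2), $|p(n)|<1$. Hence $p(n)=0$.

*From a root to a graph.* Let $p(n)=0$ for positive integers $n_i$ with maximum $n^*$. For rationals $c>1$ and $\delta>0$, set

$$\gamma=\frac1{n^*},\quad\rho_i=\gamma n_i,\quad\delta'=c\delta,\quad\alpha_i=\delta n_i,\quad\beta_i=c^2\delta\,\frac{n_i(n_i+1)}2 .$$

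Then $\tau=n$ and $W_i=c^2n_i(n_i+1)-(2n_i+1)n_i/c+n_i^2$, which tends to $0$ as $c\to1$. Fix $c$ so that (G2) holds, and then $\delta$ so that all $\beta_i<\frac18$. Choose rationals $\zeta\in(\delta,\delta')$ and $\kappa\in(0,1)$ with $\zeta(1+(1-\kappa)n^*)<\delta'$.

For each $i$, we build an undirected tree whose active nodes have *ranks* $n_i,\dots,1$. The root has rank $n_i$ and colour $S_i$. A node of rank $t$ has phase $-t\bmod3$, and its neighbours are distributed as follows.

- If $t>1$, a fraction $\kappa/2$ are children of rank $t-1$.
- A fraction $\zeta t$ are passive leaves coloured $A$.
- A fraction $\delta't(t+1)/2$ are passive leaves coloured $B$.
- The rest are its parent, if any, and uncoloured passive leaves.

The first three fractions are rational and sum to less than $\frac34$, so a suitable degree realises them. The parent has the wrong phase to contribute to $P$. At rank $t$ we therefore have

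$$P\mathbf 1\le\kappa,\qquad a-Pa=\zeta\big(1+(1-\kappa)(t-1)\big)\in(\delta,\delta'),\qquad b-Pb\ge\delta't>a .$$

This is (L1), and (L2) holds by the choice of $\alpha_i$ and $\beta_i$. Take enough disjoint copies of these trees to realise all parameters, including those from Lemma 5. Every node of the resulting graph has positive output. ∎

### Non-Strict Thresholds

A mean readout can test a condition at all nodes, by checking that the average violation is exactly $0$. However, this only tests non-strict inequalities, whereas the proof above needs strict ones such as $\delta>0$. We bridge the gap using the fact that frequencies are rational.

**Example 2.** For a parameter $\theta$, two layers compute $|2\theta^2-1|$. This value is positive on every graph, and its infimum is $0$.

**Theorem 6.** *The following problems are undecidable for mean MPNN:*

1. *$\mathrm{USat}_\ge$, with two layers;*
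2. *$\mathrm{Sat}_\ge$, with three layers;*
3. *whether two networks with three layers accept the same nodes of all graphs, under either threshold convention;*
4. *whether a network with three layers attains the supremum of its output.*

*Moreover, $\mathrm{Sat}_>$ is undecidable for three layers if the last readout is a max or a sum.*

*Proof.* Let $M$ be the network from Theorem 5, and let $\theta$ be a fresh parameter. Put $M_1=M-|2\theta^2-1|$. If $M_1\ge0$ at all nodes of a graph, then $M>0$ at all nodes, by Example 2. Conversely, suppose that $M>0$ at all nodes of $G$. Choose a rational $\theta\in[0,1]$ with $|2\theta^2-1|\le\min_vM(G,v)$, and realise it on copies of $G$. Then $M_1\ge0$ everywhere. This proves item 1.

A third layer computes

$$M_2(G,v)=-\frac1{|V|}\sum_{u\in V}\mathrm{relu}\big(-M_1(G,u)\big).$$

This is non-negative exactly when $M_1\ge0$ at all nodes, which proves item 2.

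For item 3, note that $M_2$ is a negative instance of $\mathrm{Sat}_\ge$ exactly when the classifier $M_2\ge0$ rejects everything. Equivalently, the classifier $-M_2>0$ accepts everything. In either case we compare with a constant network.

For item 4, recall from Corollary 1 that the supremum is computable exactly. If we could decide whether it is attained, we could decide $\mathrm{Sat}_\ge$.

Finally, a max readout computes $\min_uM(G,u)$, which is positive exactly when all nodes have positive output. A sum readout computes $\theta-\sum_u\mathrm{relu}(\theta-M(G,u))$. If this is positive, then $M>0$ at all nodes. Conversely, it is positive whenever $0<\theta\le\min_uM(G,u)$. ∎

## 5 Summary and Outlook

We described the closure of the range of an MPNN with mean readout by small weighted forests (Theorem 1). This makes strict satisfiability, output bounds and functional equivalence decidable. For mean MPNN, strict satisfiability is $\exists\mathbb R$-complete at each fixed depth $L\ge2$ and NEXPTIME-complete in general (Theorems 2–4). Universal satisfiability, non-strict satisfiability and classifier equivalence are undecidable (Theorems 5 and 6).

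Three questions are not resolved here. We have not determined the status of $\mathrm{Sat}_\ge$ for two layers. With local maxima or messages that depend on both endpoints, we have decidability but no tight bound at unbounded depth, because the change of variables in Theorem 3 no longer gives a linear system. Finally, global softmax attention gives every node its own readout. Lemma 2 then no longer bounds the number of roots, so graph transformers require a different argument.

## A Omitted Technicalities

**Lemma 4.** *Suppose a trajectory leads from $(\theta,\theta-\theta^2)$ to $(0,0)$ in $N$ steps, each of cost (2) at most $\varepsilon$. Then $|g_m-\phi^m(\theta)|\le4^N\sqrt\varepsilon$ for all $m\le N$.*

*Proof.* Put $\psi(u)=2u-u^2$, $\ u_m=\phi(g_m)$ and $s_m=g_m-g_m^2-y_m$. Then $4(g_m-g_m^2)=\psi(u_m)$ and $s_0=s_N=0$. The cost bound gives $4y_m\le g_{m+1}+y_{m+1}+\varepsilon$ and $u_m-g_{m+1}\ge-\varepsilon$. Hence

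$$\begin{aligned}4s_m-s_{m+1}&\ge\psi(u_m)-\psi(g_{m+1})-\varepsilon\\&=(u_m-g_{m+1})^2+2(1-u_m)(u_m-g_{m+1})-\varepsilon\\&\ge(u_m-g_{m+1})^2-3\varepsilon .\end{aligned}$$

Multiply by $4^{-m-1}$ and sum over $m<N$. The left side telescopes to $0$, so $\sum_m4^{-m-1}(u_m-g_{m+1})^2\le\varepsilon$. Thus $|g_{m+1}-\phi(g_m)|\le2^N\sqrt\varepsilon$ for every $m$. As $\phi$ is $2$-Lipschitz, these errors accumulate to at most $(2^N-1)2^N\sqrt\varepsilon$. ∎

**Lemma 5.** *Given finitely many strict polynomial inequalities over $\mathbb Q$ in variables $\theta$, one can compute finitely many strict inequalities of degree at most two in $\theta$ and further variables $y$ with the following property. A rational $\theta\in[0,1]^k$ satisfies the first system if and only if $(\theta,y)$ satisfies the second for some $y$ with rational entries in $[0,1]$.*

*Proof.* Let $e\ge1$ bound the degrees. Introduce a variable $\varepsilon$ and a variable $y_\mu$ for each monomial $\mu$ of degree between $1$ and $e$. For the constant monomial, put $y_1=1$. Require

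$$-\varepsilon<y_{\mu\theta_i}-y_\mu\theta_i<\varepsilon$$

for all $i$ and all $\mu$ of degree less than $e$. Replace each given inequality $\sum_\mu c_\mu\mu(\theta)>0$ by $\sum_\mu c_\mu y_\mu>e\varepsilon\sum_\mu|c_\mu|$.

By induction on the degree, the first group of inequalities implies $|y_\mu-\mu(\theta)|\le\varepsilon\deg\mu$. So the new system implies the old one. Conversely, take $y_\mu=\mu(\theta)$ and a sufficiently small rational $\varepsilon>0$. ∎
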